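\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\X}{\bm{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{An elementary proof of the asymptotic independence of
high-dimensional uniformity tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Pham \cite{JP} proved that the Rayleigh, Bingham and packing
statistics of $n$ independent uniform points on $\Sp$ are asymptotically
independent when $p/(\log n)^2\to\infty$. We give a short, self-contained
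proof. It rests on one inequality: the expected product of a bounded function
over all pairwise inner products is close to the value it would have if these
were independent. A single choice of the function gives the two normal limits,
the Gumbel limit and their independence together. No martingale central limit
theorem, Poisson approximation or inclusion--exclusion is needed. The argument
also shows that the independence itself requires only $p\to\infty$. We add a
short proof of the other main result of \cite{JP}, that the largest inner
product tends to one under heavy-tailed alternatives.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic task in directional statistics is to decide whether a sample of unit
vectors is uniformly distributed. Let $\X_1,\dots,\X_n$ be independent, with
common law $\mu$ on the unit sphere $\Sp\subset\mathbb{R}^p$, and write
$\sigma$ for the uniform law. The hypotheses are
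\[
H_0:\mu=\sigma \qquad\text{and}\qquad H_1:\mu\neq\sigma .
\]
Throughout, $p=p_n\ge 2$ and limits are taken as $n\to\infty$. We consider
three statistics.
\begin{enumerate}
\item {\it The Rayleigh statistic} \cite{CPV1,PV} adds up the inner products:
\[
R_n:=\frac{\sqrt{2p}}{n}\sum_{1\le i<j\le n}\X_i^\top\X_j .
\]
\item {\it The Bingham statistic} \cite{CPV2,PV} adds up their centered squares:
\[
B_n:=\frac{p}{n}\sum_{1\le i<j\le n}\Big[(\X_i^\top\X_j)^2-\frac1p\Big].
\]
\item {\it The packing statistic} \cite{CFJ} records the largest square:
\[
P_n:=p\max_{1\le i<j\le n}(\X_i^\top\X_j)^2-4\log n+\log\log n .
\]
\end{enumerate}
Under $H_0$, the first two are asymptotically standard normal when
$p\to\infty$ \cite{PV}, and the third has a Gumbel limit when
$p\gg(\log n)^2$ \cite{CFJ}. The three tests are sensitive to different
alternatives \cite{CPV1,CPV2,JP,Pham}, so one would like to combine them.
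Jiang and Pham \cite{JP} calibrated such a combination by showing that the
statistics are asymptotically independent under $H_0$.

Their proof has several stages. The joint normal limit of $(R_n,B_n)$ comes
from the martingale central limit theorem, and the Gumbel limit is quoted from
\cite{CFJ}. The event that $P_n$ is large is then expanded by
inclusion--exclusion, with a bound from \cite{Feng} for the terms of high
order. Finally, for each finite set of large inner products, the observations
involved are deleted from $R_n$ and $B_n$, and the error is controlled by
moments of arbitrarily high order.

This is the usual scheme for sums and maxima in high dimensions; see
\cite{Feng}. Shi \cite{Shi} recently condensed it into a general criterion. To
apply that criterion, one still has to supply the limit law of the sum, bounds
on the binomial moments of the number of exceedances, and the deletion
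estimates. Related independence results were obtained by Heiny and Kleemann
\cite{HK} for sample covariance matrices, and by Bourguin and Peccati
\cite{BP} for U-statistics of Poisson processes.

The proof given here needs none of these stages. Its starting point is that
$e^{\ii(aR_n+bB_n)}\one_{\{P_n\le z\}}$ is a product, over all pairs, of one
function of the inner product. The contributions are as follows.

(i) We prove a non-asymptotic inequality that compares the expectation of any
such product with the product of the expectations. The main tools are Taylor's
formula and Bessel's inequality.

(ii) The inequality reduces the independence theorem \cite[Theorem 4]{JP} to a
calculation for a single inner product. The marginal limit laws come out of
the same calculation and are not assumed.

(iii) We also reprove the heavy-tailed limit theorem \cite[Theorem 3]{JP}.
Markov's and Chebyshev's inequalities take the place of Darling's limit
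theorem, the analytic continuation and the occupancy estimates used there.

Section \ref{sec-main} states the results, and Section \ref{sec-discuss}
discusses the method and its sources. Section \ref{sec-proofs} contains the
proofs, which use two lemmas established in Section \ref{sec-technical}.

\section{Models and main results}\label{sec-main}

\subsection{Asymptotic independence under uniformity}

Let $\Phi$ be the standard normal distribution function, and put
$G(z)=\exp\big(-(8\pi)^{-1/2}e^{-z/2}\big)$. The main theorem is the
following.

\begin{thm}[{\cite[Theorem 4]{JP}}]\label{thm-ind}
Assume that $\mu=\sigma$ and $p/(\log n)^2\to\infty$. For all
$x,y,z\in\mathbb{R}$,
\[
\PP(R_n\le x,\ B_n\le y,\ P_n\le z)\to\Phi(x)\,\Phi(y)\,G(z).
\]
\end{thm}

In our proof the growth condition serves only to evaluate the tail of one
inner product. It can therefore be dropped if one does not ask for the limit
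of $P_n$.

\begin{cor}\label{cor}
Assume that $\mu=\sigma$ and $p\to\infty$, at any rate. For all
$x,y\in\mathbb{R}$,
\[
\sup_{z\in\mathbb{R}}\big|\PP(R_n\le x,\ B_n\le y,\ P_n\le z)
-\Phi(x)\Phi(y)\,\PP(P_n\le z)\big|\to0 .
\]
\end{cor}

\subsection{A product inequality}

From now on $N=\binom n2$, and $T$ denotes the inner product of two
independent uniform points of $\Sp$. By rotation invariance, $T$ also has the
law of $\bm y^\top\X$ for $\X\sim\sigma$ and any fixed $\bm y\in\Sp$.

\begin{thm}\label{thm-prod}
Let $n,p\ge2$ and $\mu=\sigma$. Let $f:[-1,1]\to\mathbb{C}$ be Borel with
$|f|\le1$, and put $\theta=\E f(T)$ and $v=\E|f(T)-\theta|^2$. Then
\[
\Big|\,\E\prod_{1\le i<j\le n}f(\X_i^\top\X_j)-\theta^{N}\Big|
\le\frac{Nv}{\sqrt p}.
\]
\end{thm}

No smoothness is required, so $f$ may contain both a complex exponential and
an indicator. In the application $Nv$ stays bounded, and the error is
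$O(p^{-1/2})$ however large $n$ is.

\subsection{The packing test under heavy tails}

The alternatives introduced in \cite{JP} are the following. They need not be
symmetric.

\begin{definition}
Let $\alpha\in(0,2)$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ real random variables
whose tail $\bar F(x)=\PP(|\xi_1|>x)$ is positive and satisfies
$\bar F(cx)/\bar F(x)\to c^{-\alpha}$ as $x\to\infty$, for each $c>0$. Put
$\bm\xi=(\xi_1,\dots,\xi_p)$. The $\alpha$-spherical distribution
$\mu_{\alpha,p}$ is the law of $\bm\xi/\|\bm\xi\|_2$, given $\bm\xi\ne\bm0$.
\end{definition}

\begin{thm}[{\cite[Theorem 3]{JP}}]\label{thm-heavy}
Assume that $\mu=\mu_{\alpha,p}$, $p\to\infty$ and $p=o(n^2)$. Then
\[
\max_{1\le i<j\le n}\X_i^\top\X_j\to1\quad\text{in probability}.
\]
\end{thm}

\section{Discussion}\label{sec-discuss}

Several ideas in the proofs have earlier sources. Multiplying the
characteristic function of a sum by an indicator for the maximum is the device
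of Chow and Teugels \cite{CT} for i.i.d.\ variables, where the expectation
factorizes exactly. Adding one observation at a time and following conditional
characteristic functions is standard in limit theory for dependent sums; see
\cite{Jak}. When $f$ is the indicator of a cap, the variable $Z_m$ of Section
\ref{sec-prod} is the measure of an intersection of random caps, whose
concentration was studied in \cite{LMSY}.

The quantity $\E h(T)^2$ in Lemma \ref{lem-h} is the one that appears in
Hall's central limit theorem for degenerate U-statistics \cite{Hall}. It is
estimated in \cite{JP} for a quadratic kernel. The lemma can also be derived
from the Funk--Hecke formula, because every space of nonconstant spherical
harmonics of a given degree has dimension at least $p$. That is the
multiplicity argument familiar from quasirandom groups \cite{Gowers}. We give
a direct proof instead.

The step we have not found in the literature is Theorem \ref{thm-prod}. It
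applies the bound on $\E h(T)^2$ to the factor $f$ itself, through the exact
identity \eqref{eq-second}. This is what lets the sums and the maximum be
treated at once.

For Theorem \ref{thm-heavy} we keep the idea of \cite{JP}, which is to find
two observations dominated by the same coordinate. The saving comes from
noticing that a crude lower bound on the probability of such domination is
enough. Keeping track of its sign gives the signed maximum directly. The
normal limits of $R_n$ and $B_n$ under symmetric $\mu_{\alpha,p}$
\cite[Theorems 1 and 2]{JP} are separate results, which we neither use nor
reprove.

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-ind}}\label{sec-ind}

Fix $a,b,z\in\mathbb{R}$. Put $t_n=4\log n-\log\log n+z$ and
$A=\{pT^2>t_n\}$. By Lemma \ref{lem-T}(b),
\begin{equation}\label{eq-lambda}
N\,\PP(A)\to\lambda,
\end{equation}
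where $\lambda=(8\pi)^{-1/2}e^{-z/2}$. Define
\[
u(s)=\frac{a\sqrt{2p}\,s+b\,(ps^2-1)}{n},\qquad
f(s)=e^{\ii u(s)}\,\one_{\{ps^2\le t_n\}},
\]
so that
\[
e^{\ii(aR_n+bB_n)}\,\one_{\{P_n\le z\}}=\prod_{1\le i<j\le n}f(\X_i^\top\X_j).
\]

We compute $\theta$ and $v$ for this $f$. By Lemma \ref{lem-T}(a), the
variable $U=u(T)$ satisfies
\[
\E U=0,\qquad
n^2\,\E U^2=2a^2+b^2\Big(\frac{3p}{p+2}-1\Big)\to2(a^2+b^2),\qquad
\E|U|^3=O(n^{-3}).
\]
Write $f(T)=e^{\ii U}-\one_A-(e^{\ii U}-1)\one_A$. By H\"older's inequality,
the mean of the last term has modulus at most
$(\E|U|^3)^{1/3}\,\PP(A)^{2/3}=O(n^{-7/3})$. Expanding $e^{\ii U}$ to second
order gives
\[
\theta=1-\tfrac12\E U^2-\PP(A)+O(n^{-7/3}).
\]
Hence $N(\theta-1)\to-(a^2+b^2)/2-\lambda$, and so
$\theta^N\to e^{-(a^2+b^2)/2}e^{-\lambda}$. Moreover,
\[
v\le\E|f(T)-1|^2\le\E U^2+\PP(A)=O(n^{-2}).
\]
Thus $Nv/\sqrt p\to0$, and Theorem \ref{thm-prod} yields
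\begin{equation}\label{eq-cf}
\E\big[e^{\ii(aR_n+bB_n)}\,\one_{\{P_n\le z\}}\big]\to
e^{-(a^2+b^2)/2}\,e^{-\lambda}.
\end{equation}

The case $a=b=0$ reads $\PP(P_n\le z)\to e^{-\lambda}>0$. Divide \eqref{eq-cf}
by this probability and apply L\'evy's continuity theorem. It follows that the
conditional law of $(R_n,B_n)$ given $P_n\le z$ converges to the standard
normal law on $\mathbb{R}^2$. Therefore
\[
\PP(R_n\le x,\ B_n\le y,\ P_n\le z)\to\Phi(x)\Phi(y)\,e^{-\lambda},
\]
and $e^{-\lambda}=G(z)$. \done

\subsection{Proof of Theorem \ref{thm-prod}}\label{sec-prod}

We add the points one at a time. For $1\le m\le n$, define
\[
W_m=\prod_{1\le i<j\le m}f(\X_i^\top\X_j),\qquad
Z_m=\int\prod_{j=1}^m f(\bm y^\top\X_j)\,\sigma(d\bm y),
\]
with $W_1=1$. For fixed $\bm y$, the factors in the integral are independent
with mean $\theta$, so $\E Z_m=\theta^m$. For $m<n$, integrating out
$\X_{m+1}$ gives $\E W_{m+1}=\E[W_mZ_m]$. Since $|W_m|\le1$,
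\begin{equation}\label{eq-step}
|\E W_{m+1}-\theta^m\,\E W_m|\le\E|Z_m-\theta^m| .
\end{equation}

To bound the right side, let $h$ be the real function that Lemma \ref{lem-h}
associates with $g=f-\theta$. For all $\bm y,\bm w\in\Sp$,
\[
\E\Big[f(\bm y^\top\X_1)\,\overline{f(\bm w^\top\X_1)}\Big]
=|\theta|^2+h(\bm y^\top\bm w).
\]
Hence $K:=|\theta|^2+h(T)$ takes values in $[-1,1]$. By the lemma, it has mean
$|\theta|^2$ and variance at most $v^2/(p-1)$. Writing $|Z_m|^2$ as a double
integral and using the independence of $\X_1,\dots,\X_m$, we get
\begin{equation}\label{eq-second}
\E|Z_m|^2=\iint\big(|\theta|^2+h(\bm y^\top\bm w)\big)^m\,
\sigma(d\bm y)\,\sigma(d\bm w)=\E K^m .
\end{equation}
Now expand $s\mapsto s^m$ around $\E K$. The linear term has mean zero, and
the second derivative is at most $m^2$ on $[-1,1]$. Thus
\[
\E|Z_m-\theta^m|^2=\E K^m-(\E K)^m\le\frac{m^2}{2}\,\mathrm{Var}(K)
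\le\frac{m^2v^2}{2(p-1)}\le\frac{m^2v^2}{p}.
\]

So the right side of \eqref{eq-step} is at most $mv/\sqrt p$. As
$|\theta|\le1$, the errors $\delta_m=|\E W_m-\theta^{m(m-1)/2}|$ satisfy
$\delta_1=0$ and $\delta_{m+1}\le\delta_m+mv/\sqrt p$. Summing over $m<n$
gives $\delta_n\le Nv/\sqrt p$. \done

\subsection{Proof of Corollary \ref{cor}}

It suffices to show that the difference tends to zero along an arbitrary
sequence $z=z_n$. Define $t_n$ and $A$ as in Section \ref{sec-ind}. Passing to
subsequences, we may assume that \eqref{eq-lambda} holds for some
$\lambda\in[0,\infty]$.

Suppose $\lambda<\infty$. Section \ref{sec-ind} used only \eqref{eq-lambda}
and $p\to\infty$, so both terms of the difference tend to
$\Phi(x)\Phi(y)e^{-\lambda}$.

Suppose $\lambda=\infty$, and fix $L>0$. Since $T$ has a continuous law, for
large $n$ we can raise $t_n$ until $N\PP(A)=L$. The finite case and
monotonicity then give $\limsup\PP(P_n\le z_n)\le e^{-L}$. As $L$ is
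arbitrary, both terms tend to zero. \done

\subsection{Proof of Theorem \ref{thm-heavy}}

We use Karamata's theorem \cite[Proposition 1.5.8]{BGT}: if $\ell$ is locally
bounded on $[0,\infty)$ and regularly varying with index $\rho>-1$, then
$\int_0^a\ell(x)\,dx\sim a\,\ell(a)/(\rho+1)$ as $a\to\infty$. Fix
$\ve\in(0,\pi/4)$, and let $\bm e_1,\dots,\bm e_p$ be the standard basis.

\medskip
{\it Step 1: There are $p$ small caps, each with mass of order $1/p$.}
Put $c=(2-\alpha)/4$ and $a_p=\inf\{x:\bar F(x)\le c/p\}$. Then
$a_p\to\infty$, and $\bar F(a_p)\le c/p<\bar F(\gamma a_p)$ for every
$\gamma\in(0,1)$. Regular variation therefore gives $p\bar F(a_p)\to c$. By
Markov's inequality and Karamata's theorem,
\[
\PP\Big(\sum_{k=2}^p\xi_k^2>a_p^2\Big)
\le p\,\E\min\Big\{\frac{\xi_1^2}{a_p^2},1\Big\}
=\frac{p}{a_p^2}\int_0^{a_p}2x\bar F(x)\,dx\to\frac{2c}{2-\alpha}=\frac12 .
\]
Choose a sign $\eta=\eta_p\in\{-1,1\}$ with
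$\PP(\eta\xi_1>a_p/\ve)\ge\frac12\bar F(a_p/\ve)$. Let $C_k$ be the set of
unit vectors at angle at most $\ve$ from $\eta\bm e_k$. The caps
$C_1,\dots,C_p$ are disjoint, and by exchangeability they have a common
$\mu_{\alpha,p}$-mass $r$.

If $\eta\xi_1>a_p/\ve$ and $\sum_{k=2}^p\xi_k^2\le a_p^2$, then the angle
between $\bm\xi$ and $\eta\bm e_1$ is at most $\arctan\ve\le\ve$. These two
events are independent, so
\[
\liminf_{n\to\infty}\,pr\ge c\,\ve^{\alpha}/4>0 .
\]

{\it Step 2: Some cap contains two observations.}
Let $M$ count the pairs $i<j$ for which $\X_i$ and $\X_j$ lie in a common cap.
Then $\E M=Npr^2$. Disjoint pairs are counted independently, and two pairs
that share one index are both counted with probability $pr^3$. Hence
$\mathrm{Var}(M)\le Npr^2+n^3pr^3$, and Chebyshev's inequality gives
\[
\PP(M=0)\le\frac{p}{N(pr)^2}+\frac{n^3}{N^2\,pr}
=O\Big(\frac{p}{n^2}+\frac1n\Big)\to0 .
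\]
On the event $M\ge1$ we have $\cos2\ve\le\max_{i<j}\X_i^\top\X_j\le1$. Since
$\ve$ can be arbitrarily small, the theorem follows. \done

\section{Technical results}\label{sec-technical}

For a function $g$ on $[-1,1]$ and $\bm y\in\Sp$, write
$g_{\bm y}(\bm x)=g(\bm y^\top\bm x)$. The inner product and norm of the
complex space $L^2(\sigma)$ are denoted by $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$.

\begin{lemma}\label{lem-h}
Let $g:[-1,1]\to\mathbb{C}$ be bounded and Borel, with $\E g(T)=0$ and
$\E|g(T)|^2=v$. There is a real function $h$ on $[-1,1]$ such that
$\langle g_{\bm y},g_{\bm w}\rangle=h(\bm y^\top\bm w)$ for all
$\bm y,\bm w\in\Sp$. It satisfies
\[
\E h(T)=0\qquad\text{and}\qquad\E h(T)^2\le\frac{v^2}{p-1}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-h}.}
Two ordered pairs of unit vectors with the same inner product differ by an
orthogonal map, so $h$ is well defined. Exchanging $\bm y$ and $\bm w$ shows
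that $h$ is real. We have $\|g_{\bm y}\|^2=v$, and hence $|h|\le v$. Since
$\int g_{\bm y}(\bm x)\,\sigma(d\bm y)=0$ for every $\bm x$, Fubini's theorem
gives $\E h(T)=0$. It remains to bound the second moment.

\medskip
{\it Case 1: $g$ is odd.} Changing the sign of one coordinate shows that
$g_{\bm e_1},\dots,g_{\bm e_p}$ are orthogonal. By Bessel's inequality, for
every $\bm y\in\Sp$,
\[
\sum_{k=1}^p h(\bm y^\top\bm e_k)^2
=\sum_{k=1}^p|\langle g_{\bm y},g_{\bm e_k}\rangle|^2\le v^2 .
\]
Averaging over $\bm y$ gives $p\,\E h(T)^2\le v^2$.

\medskip
{\it Case 2: $g$ is even.} Let $s\in[0,1]$. The $p\times p$ matrix with ones
on the diagonal and $s$ elsewhere is positive semidefinite, so it is the Gram
matrix of some $\bm y_1,\dots,\bm y_p\in\Sp$. Then
\[
0\le\|g_{\bm y_1}+\dots+g_{\bm y_p}\|^2=pv+p(p-1)\,h(s).
\]
Also $h$ is even, because $g_{-\bm y}=g_{\bm y}$. Thus $-v/(p-1)\le h\le v$ on
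all of $[-1,1]$. As in the Bhatia--Davis variance bound \cite{BD}, we multiply
the two inequalities and use $\E h(T)=0$:
\[
0\le\E\Big[\big(v-h(T)\big)\Big(h(T)+\frac{v}{p-1}\Big)\Big]
=\frac{v^2}{p-1}-\E h(T)^2 .
\]

{\it Case 3: $g$ is arbitrary.} Split $g$ into its odd and even parts. Both
have mean zero, since $T$ is symmetric. Let $(h_1,v_1)$ and $(h_2,v_2)$ be the
quantities attached to them. Odd and even functions on $\Sp$ are orthogonal,
so $h=h_1+h_2$ and $v=v_1+v_2$. Minkowski's inequality and the first two cases
give $(\E h(T)^2)^{1/2}\le(v_1+v_2)/\sqrt{p-1}$. \done

\bigskip
The last lemma records standard facts about one inner product; compare
\cite{CFJ}.

\begin{lemma}\label{lem-T}
{\rm(a)} The variable $S=\sqrt p\,T$ is symmetric, with $\E S^2=1$,
$\E S^4=3p/(p+2)$ and $\E S^6\le15$.

{\rm(b)} Fix $z\in\mathbb{R}$ and put $t=4\log n-\log\log n+z$. If
$p/(\log n)^2\to\infty$, then
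\[
N\,\PP(pT^2>t)\to(8\pi)^{-1/2}e^{-z/2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-T}.}
A uniform point is a normalized standard Gaussian vector. Hence $T$ is
symmetric and $T^2$ has the $\mathrm{Beta}(\frac12,\frac{p-1}2)$ law. In
particular $\E T^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{p+2j}$, which gives (a).

For (b), we may assume $p\ge6$ and $0<t\le p/2$. The density of $pT^2$ at
$w>0$ is $c_p\,w^{-1/2}(1-w/p)_+^{(p-3)/2}$, where
\[
c_p=\frac{\Gamma(p/2)}{\sqrt{\pi p}\;\Gamma((p-1)/2)}\to\frac1{\sqrt{2\pi}} .
\]
Substituting $w=t+s$ gives
\[
\sqrt t\,e^{t/2}\,\PP(pT^2>t)
=c_p\int_0^\infty\Big(1+\frac st\Big)^{-1/2}e^{t/2}
\Big(1-\frac{t+s}{p}\Big)_+^{(p-3)/2}ds .
\]
Since $t\to\infty$ and $t^2/p\to0$, the integrand tends to $e^{-s/2}$ for each
$s$. By $1-x\le e^{-x}$, it is at most
$\exp\big(\frac{3t}{2p}-\frac{(p-3)s}{2p}\big)\le e^{1-s/4}$. Dominated
convergence shows that the right side tends to $2/\sqrt{2\pi}$. Finally,
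$\sqrt t\,e^{t/2}\sim2n^2e^{z/2}\sim4Ne^{z/2}$, and (b) follows. \done

\end{document}
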